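# The Exact Price of a Projection Oracle and the Limits of Bayesian Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which families of coordinate projection estimators admit an oracle inequality in the Gaussian white noise model. Let $L$ be the least $\alpha$ for which the weights $e^{-\alpha\cdot\text{dimension}}$ sum to at most one over the family. An oracle inequality exists if and only if $L<\infty$. The best constant is always of order $1+L$, and it equals $(2+o(1))L$ as $L\to\infty$, uniformly over all families. An empirical Bayes posterior attains this constant, which is also the threshold at which the false selection probability passes from one to zero. These results rest on a lower bound that requires no structure: for any collection of $M$ supports of size at most $k$, the minimax risk is $(2+o(1))n^{-1}\log M$ as $k^{-1}\log M\to\infty$. It follows that the risks of every estimator satisfy a Kraft inequality, so the summability condition of model selection theory is necessary. Linear filters and nonorthogonal dictionaries are also treated.

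**Key words:** Bayesian model selection, false selection probability, Kraft inequality, oracle inequality, oracle posterior rate, structured sparsity.

**2020 Mathematics Subject Classification:** primary 62C20, 62G05; secondary 62C10, 62B10.

## 1. INTRODUCTION

The data $X=(X_i)_{i\in\mathbb N}$ follow the Gaussian white noise model
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N,\tag{1}$$
where $\theta\in\ell_2$ is unknown and the $\xi_i$ are independent standard normal variables. An estimator has risk $R_n(\hat\theta,\theta)=E_\theta\|\hat\theta-\theta\|^2$. Each finite set $I\subset\mathbb N$ defines a projection estimator, which keeps the coordinates in $I$ and sets the others to zero. Given a family $\mathcal I$ of such sets, the oracle risk $r_n(\theta)$ is the infimum of their risks at $\theta$. One looks for an estimator satisfying
$$R_n(\hat\theta,\theta)\le K\,r_n(\theta)\qquad\text{for all }\theta\in\ell_2.\tag{2}$$

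Babenko and Belitser [2] brought this benchmark into Bayesian nonparametrics. For the sets $\{1,\dots,N\}$ and a prior proportional to $e^{-\alpha N}$, they proved (2), showed that an adjusted posterior contracts at the rate $r_n(\theta)$, and bounded the probability of selecting a model whose risk exceeds $\tau r_n(\theta)$. They also point out what limits the approach. A richer family gives a better benchmark, but for a family that is too rich (2) may be unattainable. We ask where this boundary lies, and how small $K$ and $\tau$ can be for a given family.

Sufficient conditions are well understood. Suppose that weights $\ell_I$ satisfy the Kraft inequality $\sum_Ie^{-\ell_I}\le1$. Then penalized least squares competes with each $I$ at an extra cost of order $\ell_I/n$ [3, 8], and exponential weighting does so at the cost $4\ell_I/n$ [18]. Conditions of this kind underlie the theory of structured sparsity [16] and the general results on oracle posterior rates [5, 13, 15].

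The known converses are of three kinds. The first treats particular families. For all subsets of $\{1,\dots,p\}$ the best constant is asymptotically $2\log p$ [10, 12], and the minimax risk over $k$-sparse vectors is asymptotically $2n^{-1}k\log(p/k)$ [11, 17, 22]. The second treats the worst family of a given cardinality [6, 21]. The third concerns a particular method, as with minimal penalties for least squares [9]. Local entropy [7, 19] is a general tool, but it gives rates only up to constants and requires a packing construction for each family. We know of no result showing that the number of models is an obstruction for every family. Indeed, one might expect the count to be wasteful when the models overlap heavily.

We show that it is not wasteful, even in the leading constant. For any finite family $\mathcal I$ of sets of size at most $k$, let $\Theta(\mathcal I)$ consist of the signals supported on a member of $\mathcal I$. Then
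$$\inf_{\hat\theta}\sup_{\theta\in\Theta(\mathcal I)}R_n(\hat\theta,\theta)=(2+o(1))\,\frac{\log|\mathcal I|}{n}\qquad\text{as }\ \frac{\log|\mathcal I|}{k}\to\infty.\tag{3}$$
This is Theorem 7, whose bounds are nonasymptotic and have the best possible second order terms. From it we obtain the optimal constant in (2), a Kraft inequality for the risks of an arbitrary estimator, and the optimal tolerance $\tau$. In particular, a family admits an oracle inequality exactly when the geometric prior of [2] can be normalized on it.

The new ingredient is the least favorable prior. We draw a uniform member of $\mathcal I$ and reveal it one coordinate at a time. A coordinate that enters with conditional probability $p$ receives an amplitude slightly below $\sqrt{2\log(1/p)}$. The squared amplitudes then add up to almost $2\log|\mathcal I|$, while the law of the data stays within relative entropy $O(k)$ of pure noise.

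Two earlier ideas should be credited. The construction was suggested by a theorem of Barvinok and Samorodnitsky [4], by which $\log|\mathcal I|$ is at most the expected maximal weight of a member of $\mathcal I$ under independent logistic weights. The passage from small relative entropy to large estimation error is familiar from work on all-or-nothing transitions [20].

## 2. PRELIMINARIES

For $v\in\mathbb R^{\mathbb N}$ and $A\subset\mathbb N$, the vector $v_A$ equals $v$ on $A$ and zero elsewhere. Put $S_I=\{\theta:\theta=\theta_I\}$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information. The letter $C$ denotes universal constants, which may change from line to line. Estimators and selectors may be randomized.

Unless stated otherwise, $\mathcal I$ is a nonempty family of nonempty finite subsets of $\mathbb N$. The risk of $X_I$, the oracle risk and the *optimal oracle constant* are
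$$\mathcal R_n(I,\theta)=\frac{|I|}{n}+\|\theta_{I^c}\|^2,\qquad r_n(\theta)=\inf_{I\in\mathcal I}\mathcal R_n(I,\theta),\qquad K(\mathcal I)=\inf_{\hat\theta}\sup_{\theta\in\ell_2}\frac{R_n(\hat\theta,\theta)}{r_n(\theta)}.$$
By scaling, $K(\mathcal I)$ does not depend on $n$. The inequality in [2] has the form $R_n(\hat\theta,\theta)\le K_1r_n(\theta)+K_2/n$. Let $K_\infty(\mathcal I)$ be the infimum of those $K_1$ for which some estimator satisfies this on $\ell_2$ with a finite $K_2$.

Define the *growth exponents*
$$L=\inf\Big\{\alpha>0:\sum_{I\in\mathcal I}e^{-\alpha|I|}\le1\Big\},\qquad L_\infty=\inf\Big\{\alpha>0:\sum_{I\in\mathcal I}e^{-\alpha|I|}<\infty\Big\}.$$
They are finite or infinite together. If $N_k$ is the number of members of size $k$, comparison with a geometric series gives
$$L-\log2\le\sup_k\frac{\log N_k}{k}\le L.\tag{4}$$

Two functions of $x\ge0$ appear throughout. The first is
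$$\kappa_-(x)=x-2\sqrt{x\log(1+x)}-3\sqrt x.$$
The second, $\kappa_+(x)$, is the root $\kappa\ge1$ of $\kappa-1-\log\kappa=x$. As $x\to\infty$, we have $\kappa_-(x)\sim x$ and $\kappa_+(x)=x+\log x+1+o(1)$.

We now describe the prior. Assume $L<\infty$ and put
$$c=(1+L)^{1/3},\qquad\gamma=\frac{c}{1+c},\qquad\alpha=L+c^2.\tag{5}$$
Draw $I\in\mathcal I$ with probability proportional to $e^{-\alpha|I|}$, and then draw a subset $J\subset I$ uniformly. Given $J$, let the $\theta_i$, $i\in J$, be independent $\mathcal N(0,c/n)$, and let the other coordinates vanish. The posterior probability of $(I,J)$ is proportional to
$$W(I,J)=e^{-\alpha|I|}\,2^{-|I|}\prod_{i\in J}B(\sqrt nX_i),\qquad B(y)=(1+c)^{-1/2}e^{\gamma y^2/2}.\tag{6}$$
We use the empirical Bayes adjustment of [2], which removes the shrinkage of the conditional means. Thus, under $P'(\cdot\mid X)$, the pair $(I,J)$ has the law given by (6), the $\theta_i$, $i\in J$, are conditionally independent $\mathcal N(X_i,\gamma/n)$, and $\theta_{J^c}=0$.

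**Remark 1.** The prior of [2] corresponds to $c=1$ and $J=I$. Changing the variance factor is suggested there in Remark 19. The passage from $I$ to $J$ allows the posterior to drop those coordinates of a selected model that carry only noise.

## 3. MAIN RESULTS

All proofs are given in Section 6.

### 3.1. The Optimal Oracle Constant and the Oracle Posterior Rate

**Theorem 1.** *For every family $\mathcal I$, the constant $K(\mathcal I)$ is finite if and only if $L<\infty$, and the same holds for $K_\infty(\mathcal I)$. In that case*
$$\max\{1,\kappa_-(2L)-2\}\le K(\mathcal I)\le\kappa_+(2L),\qquad \kappa_-(2L_\infty)\le K_\infty(\mathcal I)\le\kappa_+(2L_\infty).$$
*In particular, $C^{-1}(1+L)\le K(\mathcal I)\le C(1+L)$, and $K(\mathcal I)/(2L)\to1$ as $L\to\infty$, uniformly over all families.*

The next theorem allows different models to be charged differently. It describes all attainable charges, up to a factor $1+\varepsilon$ and a term proportional to the dimension.

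**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a constant $A_\varepsilon$ with the following properties. Sums and infima run over all nonempty finite $I\subset\mathbb N$.*

(i) *Let $\hat\theta$ be any estimator and put $\rho(I)=n\sup_{\theta\in S_I}R_n(\hat\theta,\theta)$. Then*
$$\sum_I\exp\Big\{-\frac{1+\varepsilon}{2}\,\rho(I)-A_\varepsilon|I|\Big\}\le1.\tag{7}$$

(ii) *If $\rho$ takes values in $[0,\infty]$ and $\sum_Ie^{-\rho(I)/2}\le1$, then some estimator satisfies, for all $\theta\in\ell_2$,*
$$R_n(\hat\theta,\theta)\le\inf_I\Big\{\|\theta_{I^c}\|^2+\frac{(1+\varepsilon)\rho(I)+A_\varepsilon|I|}{n}\Big\}.$$

**Remark 2.** By (7), every estimator determines a prior on models. By (ii), model averaging with this prior reproduces the guarantees $\rho(I)$ of the estimator, up to the factor $(1+\varepsilon)^2$ and a multiple of $|I|$. It also extends them to all of $\ell_2$, with constant one in front of the approximation error.

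The whole posterior attains the constant of Theorem 1.

**Theorem 3.** *If $L<\infty$, then for all $\theta_0\in\ell_2$ and all $n$,*
$$E_{\theta_0}E'\big(\|\theta-\theta_0\|^2\mid X\big)\le\big(2L+C(1+L)^{2/3}\big)\,r_n(\theta_0).$$

By Jensen's inequality, no data-dependent distribution satisfies such a bound with a constant below $K(\mathcal I)$. So the leading term is optimal for every family.

### 3.2. Bayesian Model Selection and the Optimal Tolerance

As in [2], the false selection probability of a selector $\hat I$ at tolerance $\tau$ is
$$\mathrm{FSP}(\hat I,\tau,\theta)=P_\theta\{\mathcal R_n(\hat I,\theta)>\tau\,r_n(\theta)\}.$$

**Theorem 4.** *Let $L<\infty$ and let $c$ be given by* (5).

(i) *Let $\hat I$ be the first component of a draw from the posterior* (6), *or of a mode of this posterior. For $\tau\ge2L+70c^2$ and all $\theta_0\in\ell_2$,*
$$\mathrm{FSP}(\hat I,\tau,\theta_0)\le2\exp\Big\{-\frac{(\tau-2L)\,n\,r_n(\theta_0)}{32c}\Big\}.$$

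(ii) *If $L\ge2$ and $0<\tau<2L$, then every selector $\hat I$ satisfies*
$$\sup_{\theta\in\ell_2}\mathrm{FSP}(\hat I,\tau,\theta)\ge1-\frac{C\sqrt{L\log L}}{2L-\tau}.$$

Note that $nr_n(\theta_0)\ge1$. Hence, as $L\to\infty$, the minimax false selection probability tends to zero at tolerance $(2+\varepsilon)L$ and to one at tolerance $(2-\varepsilon)L$.

**Remark 3.** In [2] the bound for the posterior mode is weaker than that for a posterior draw, and the authors attribute this to their proof. Here one argument covers both selectors.

### 3.3. Linear Filters and Nonorthogonal Dictionaries

A filter $w\in\ell_2$ defines the estimator $(w_iX_i)_{i\in\mathbb N}$. For a nonempty set $\mathcal W$ of filters, define $K(\mathcal W)$ as before, with the benchmark
$$r_n(\theta)=\inf_{w\in\mathcal W}\Big\{\sum_i(1-w_i)^2\theta_i^2+\frac{1+\|w\|^2}{n}\Big\}.$$
Call $I_\delta(w)=\{i:|1-w_i|\le\delta\}$ the *pass band* of $w$. Let $N_\delta(k)$ be the number of distinct pass bands of filters $w\in\mathcal W$ with $1+\|w\|^2\le k$, and put $L(\delta)=\sup_{k\in\mathbb N}k^{-1}\log N_\delta(k)$.

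**Theorem 5.** *Put $A=\inf_{0<\delta\le1/2}\{\delta^{-2}+L(\delta)\}$. Then $C^{-1}A\le1+K(\mathcal W)\le CA$.*

Thus a family of filters admits an oracle inequality exactly when, for some $\delta$, the number of its pass bands grows at most exponentially in the variance.

Counting cannot be decisive for arbitrary subspaces: the lines in a fixed plane are uncountably many and have oracle constant at most two. It remains decisive under a restricted eigenvalue condition.

**Theorem 6.** *Let $\varphi_1,\varphi_2,\dots$ be unit vectors in $\ell_2$ and let $0\le\delta<1$. Suppose that*
$$\Big\|\sum_jb_j\varphi_j\Big\|^2\ge(1-\delta^2)\|b\|^2\qquad\text{for all }b\in S_{I\cup I'},\ \ I,I'\in\mathcal I.\tag{8}$$
*Let $K_\varphi$ be the optimal oracle constant for the projections onto $\operatorname{span}\{\varphi_j:j\in I\}$, $I\in\mathcal I$. Then $K_\varphi<\infty$ if and only if $L<\infty$. For $2\le L<\infty$,*
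$$\frac{1-\delta}{1+\delta}\Big(2L-C\sqrt{L\log L}\Big)\le K_\varphi\le\kappa_+(2L).$$

## 4. MINIMAX RISK FOR AN ARBITRARY SPARSITY STRUCTURE

Let $r_n(\Theta)$ denote the minimax risk over a set $\Theta$, and recall that $\Theta(\mathcal I)=\bigcup_{I\in\mathcal I}S_I$.

**Theorem 7.** *Let $\mathcal I$ be a finite family whose largest member has size $k$, and put $x=2k^{-1}\log|\mathcal I|$. Then*
$$\max\{1,\kappa_-(x)\}\,\frac kn\le r_n(\Theta(\mathcal I))\le\kappa_+(x)\,\frac kn.\tag{9}$$
*In particular, the minimax risk is always of order $(k+\log|\mathcal I|)/n$, and* (3) *holds.*

If all members have size $k$, then $2L=x$ and $r_n(\theta)\le k/n$ on $\Theta(\mathcal I)$. The posterior of Theorem 3 is then asymptotically minimax as $x\to\infty$, constant included.

**Remark 4.** Neither second order term in (9) can be improved. For the $k$-subsets of $\{1,\dots,p\}$, in the limit $p\to\infty$ followed by $k/p\to0$, Johnstone's expansion [17] of $nr_n/k$ is $x-(2+o(1))\sqrt{x\log x}$. This agrees with $\kappa_-$. For $\lceil e^{kx/2}\rceil$ disjoint sets of size $k$, we show in Section 6 that $\liminf_{k\to\infty}nr_n/k\ge\kappa_+(x)-1$. So, to second order, unstructured sparsity is the easiest structure of a given cardinality and disjoint blocks are the hardest. For bounded $x$ we determine the risk only up to a universal factor.

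Finding the minimax risk or the oracle constant is now a matter of counting. We give four examples.

**Complete variable selection.** For the nonempty subsets of $\{1,\dots,p\}$ we have $L=-\log(2^{1/p}-1)=\log p+O(1)$. This recovers the factor $2\log p$ of [10, 12].

**Trees and connected sets.** For the subtrees of the infinite $d$-ary tree that contain the root, $d^{k-1}\le N_k\le(ed)^k$. For the connected subsets of $\mathbb Z^d$ that contain the origin, $d^{k-1}\le N_k\le(2ed)^k$. In both cases $K$, $K_\infty$ and the optimal tolerance are $(2+o(1))\log d$ as $d\to\infty$.

**Submatrices.** For a $p\times q$ matrix supported on an unknown $a\times b$ submatrix, the minimax risk is $(2+o(1))n^{-1}\log\big[\binom pa\binom qb\big]$ whenever this logarithm is large compared with $ab$.

**Matchings.** A $d$-regular bipartite graph with $p$ vertices on each side has between $(d/e)^p$ and $d^p$ perfect matchings, by the van der Waerden inequality. For signals on the edges that are supported on a perfect matching, the minimax risk is therefore $(2+o(1))n^{-1}p\log d$ as $d\to\infty$, whatever the graph.

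## 5. TECHNICAL RESULTS

From now on $n=1$. This loses no generality, since we may replace $X$ and $\theta$ by $\sqrt nX$ and $\sqrt n\theta$.

We use two published identities. Let the law $\pi$ of $\beta\in\mathbb R^p$ be a finite mixture of Gaussian laws, possibly degenerate. Let $\xi$ be an independent standard normal vector. Denote by $Q_t$ the law of $\sqrt t\beta+\xi$, by $a_t(\cdot)$ the posterior mean of $\beta$ given this observation, and by $m(t)$ the Bayes risk of $a_t$. For $u\in\mathbb R^p$ and $T>0$,
$$2\,\mathrm{KL}\big(\mathcal N(\sqrt Tu,\mathrm{Id}),Q_T\big)=\int_0^TE\|a_t(\sqrt tu+\xi)-u\|^2\,dt.\tag{10}$$
This is the mismatched estimation formula [23] for a point mass. It also follows by applying Itô's formula to $\log\int\exp\{\langle v,Z_t\rangle-t\|v\|^2/2\}\,\pi(dv)$, where $Z$ is Brownian motion with drift $u$. Averaging over $u\sim\pi$ gives the formula of [14]:
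$$2\,\mathrm{MI}(\beta;\sqrt T\beta+\xi)=\int_0^Tm(t)\,dt.\tag{11}$$

The first lemma is a continuous version of the progressive mixture argument, see [24].

**Lemma 1.** *Let $F_j$ be countably many subspaces of $\ell_2$ of finite dimensions $d_j$. Let $\sum_je^{-\ell_j}\le1$ and $0<s<1$. Some estimator satisfies, for all $\theta\in\ell_2$,*
$$R_1(\hat\theta,\theta)\le\inf_j\Big\{\operatorname{dist}^2(\theta,F_j)+\frac{2\ell_j+d_j\log(1/s)}{1-s}\Big\}.\tag{12}$$

*Proof.* Suppose first that there are finitely many subspaces. We may work in their span, since the orthogonal component of $\theta$ adds the same amount to both sides. Let $\Pi_j$ be the projector onto $F_j$ and put $T=1-s$. With an auxiliary standard normal vector $\zeta$, set
$$X'=X+\sqrt{T/s}\,\zeta,\qquad X''=X-\sqrt{s/T}\,\zeta.$$
These vectors are independent, with laws $\mathcal N(\theta,s^{-1}\mathrm{Id})$ and $\mathcal N(\theta,T^{-1}\mathrm{Id})$.

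Given $X'$, take $\pi=\sum_j\lambda_j\,\mathcal N(\Pi_jX',s^{-1}\Pi_j)$, where $\lambda_j\ge e^{-\ell_j}$ and $\sum_j\lambda_j=1$. Draw $t$ uniformly from $(0,T)$. By rescaling $X''$ and adding noise, produce an observation with law $\mathcal N(\sqrt t\theta,\mathrm{Id})$, and apply $a_t$ to it. By (10), the risk of this estimator given $X'$ is $2T^{-1}\mathrm{KL}(\mathcal N(\sqrt T\theta,\mathrm{Id}),Q_T)$.

Now $Q_T\ge e^{-\ell_j}\mathcal N(\sqrt T\Pi_jX',\mathrm{Id}+(T/s)\Pi_j)$, and $1+T/s=1/s$. Hence
$$2\,\mathrm{KL}\le2\ell_j+T\operatorname{dist}^2(\theta,F_j)+d_j\big(\log(1/s)-T\big)+sT\,\|\Pi_j(X'-\theta)\|^2.$$
The last term has mean $Td_j$, which gives (12). Averaging over the auxiliary randomness can only decrease the risk.

For infinitely many subspaces, consider the nonrandomized estimators built from the first $N$ of them. By (12) at $\theta=0$, they form a bounded sequence in $L_2(P_0;\ell_2)$. Take a weak limit point. For each $\theta\in\ell_2$ the measure $P_\theta$ is equivalent to $P_0$. The risk at $\theta$ is a convex functional on $L_2(P_0;\ell_2)$, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and the limit satisfies (12). □

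For $x>0$, the choice $s=1/\kappa_+(x)$ gives
$$\frac{x+\log(1/s)}{1-s}=\kappa_+(x).\tag{13}$$

The next lemma is the main step. For a random vector $\beta$, write
$$V(\beta)=E\|\beta\|^2,\qquad D(\beta)=\mathrm{KL}\big(\text{law of }\beta+\xi,\ \mathcal N(0,\mathrm{Id})\big).$$

**Lemma 2.** *Let $\mathcal I$ be a finite family of sets of size at most $k$, the empty set being allowed. Put $x=2k^{-1}\log|\mathcal I|$. There is a random vector $\beta\in\Theta(\mathcal I)$, taking finitely many values and with a law invariant under sign changes of the coordinates, such that*
$$\|\beta\|^2\le kx,\qquad V(\beta)\ge k\Big(x-2-2\sqrt{x\log(1+x)}\Big),\qquad D(\beta)\le\tfrac98k.$$

*Proof.* Let $I$ be uniform on $\mathcal I$, and let $i$ run through $\bigcup\mathcal I$ in increasing order. Let $z_i$ be the indicator of the event $i\in I$, and put
$$p_i=P(z_i=1\mid z_j,\ j<i),\qquad x_i=2\log(1/p_i),\qquad t_i=\sqrt{x_i}-\sqrt{\log(1+x_i)}.$$
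When $p_i=0$, set $x_i=t_i=0$. Note that $0\le t_i\le\sqrt{x_i}$ and $E\sum_ip_i=E|I|\le k$. Define
$$\beta_i=\epsilon_i\,t_i\,z_i,$$
where the $\epsilon_i$ are independent uniform signs, independent of $I$.

*The size of $\beta$.* The conditional probabilities multiply to $1/|\mathcal I|$. Hence, almost surely,
$$\sum_{i\in I}x_i+2\sum_{i\notin I}\log\frac1{1-p_i}=kx.\tag{14}$$
This gives $\|\beta\|^2\le\sum_{i\in I}x_i\le kx$. Since $(1-p)\log\frac1{1-p}\le p$, the second sum in (14) has mean at most $k$. So $E\sum_{i\in I}x_i\ge k(x-2)$.

The function $g(y)=\sqrt{y\log(1+y)}$ is increasing and vanishes at zero. It is concave, being a geometric mean of nonnegative concave functions. As $|I|\le k$, it follows that $\sum_{i\in I}g(x_i)\le kg(x)$. The bound on $V(\beta)$ now follows from $t_i^2\ge x_i-2g(x_i)$.

*The relative entropy.* Let $Y=\beta+\xi$ and $\mathcal F_i=\sigma(z_j,\epsilon_j,\xi_j:j<i)$. The variables $Y_j$, $j<i$, and also $p_i$ and $t_i$, are $\mathcal F_i$-measurable. By the chain rule and the convexity of relative entropy,
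$$D(\beta)\le\sum_iE\,\mathrm{KL}\big(\text{law of }Y_i\text{ given }\mathcal F_i,\ \mathcal N(0,1)\big).\tag{15}$$
Fix $i$, condition on $\mathcal F_i$, and write $p=p_i$, $t=t_i$. We may assume $p>0$. The conditional law of $Y_i$ is the average of the two laws $(1-p)\mathcal N(0,1)+p\,\mathcal N(\pm t,1)$. Let $Z$ be standard normal and $\Lambda(y)=e^{ty-t^2/2}$. By convexity and symmetry, the relative entropy in (15) is at most
$$(1-p)\,E\log\big(1-p+p\Lambda(Z)\big)+p\,E\log\big(1+p\Lambda(t+Z)\big).$$
The first term is nonpositive by Jensen's inequality. For the second, put $a=\sqrt{x_i}-t=\sqrt{\log(1+x_i)}$. Then
$$\log\big(p\Lambda(t+Z)\big)=tZ-\frac{x_i-t^2}{2}\le t(Z-a).$$
Using $\log(1+e^y)\le\log2+y_+$ and $E(Z-a)_+\le e^{-a^2/2}/\sqrt{2\pi}$, we bound the second term by
$$p\Big(\log2+\frac{\sqrt{x_i}}{\sqrt{2\pi(1+x_i)}}\Big)\le\frac98\,p.$$
Summing in (15) completes the proof. □

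**Lemma 3.** *Let the law of $\beta$ be a finite mixture of Gaussian laws, and write $V=V(\beta)$, $D=D(\beta)$. For $0<s<1$, the Bayes risk of the prior $\theta=\sqrt s\beta$ is at least $s\big(V-2D/(1-s)\big)$.*

*Proof.* We have
$$2\,\mathrm{MI}(\beta;\beta+\xi)=V-2D.\tag{16}$$
The function $m$ is nonincreasing and bounded by $V$. So (11) gives $V-2D\le sV+(1-s)m(s)$. The Bayes risk in question equals $s\,m(s)$. □

**Corollary 1.** *In the setting of Lemma 2, some finitely supported prior on $\{\theta\in\Theta(\mathcal I):\|\theta\|^2\le kx\}$ has Bayes risk at least $k\kappa_-(x)$.*

*Proof.* We may assume $x>9$, since otherwise $\kappa_-(x)\le0$. Apply Lemma 3 to the vector of Lemma 2, with $1-s=3/(2\sqrt x)$. As $V\le kx$, the Bayes risk is at least
$$V-(1-s)kx-\frac{9k}{4}\Big(\frac1{1-s}-1\Big)=V-3k\sqrt x+\frac{9k}{4}\ge k\kappa_-(x).\qquad\square$$

We turn to the posterior. Assume $L<\infty$ and fix $\theta_0\in\ell_2$. There are finitely many models of each size, so the oracle risk is attained at some $O\in\mathcal I$. Write
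$$k=|O|,\qquad b=\|(\theta_0)_{O^c}\|^2,\qquad r=k+b=r_1(\theta_0).$$
Let $\mathbb E$ denote expectation over $X\sim P_{\theta_0}$ and the selected pair $(I,J)$. Put
$$U=2c^2|I|+\gamma\|X_{O\setminus J}\|^2.$$

**Lemma 4.** *If $(I,J)$ is a draw from the posterior* (6) *or a mode of it, then*
$$\mathbb E\,e^{U/2}\le e^{(L+3c^2)r}.\tag{17}$$
*For a draw from the posterior we also have*
$$\mathbb E\exp\Big\{\frac{\|X_{J\setminus O}\|^2}{4(1+c)}-|I|\Big\}\le e^{2cb}.\tag{18}$$

*Proof.* For $a<1$ we have $E_{\theta_0}e^{aX_i^2/2}=(1-a)^{-1/2}\exp\{a\theta_{0i}^2/(2-2a)\}$. Therefore
$$E_{\theta_0}B(X_i)=e^{c\theta_{0i}^2/2},\qquad E_{\theta_0}\big[B(X_i)e^{X_i^2/(4+4c)}\big]=\sqrt2\,e^{(c+1/2)\theta_{0i}^2}.\tag{19}$$
In particular, the weights (6) are almost surely summable.

For either selection rule, the conditional probability of $(I,J)$ given $X$ is at most $W(I,J)/W(O,O)$. The factors with $i\in J\cap O$ cancel in this ratio, so
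$$\frac{W(I,J)}{W(O,O)}\,e^{U/2}\le\big(2e^\alpha\sqrt{1+c}\big)^k\,e^{-L|I|}\,2^{-|I|}\prod_{i\in J\setminus O}B(X_i).$$
By (19), the last product has mean at most $e^{cb/2}$. Sum over $J\subset I$ and $I\in\mathcal I$, and use $\sum_Ie^{-L|I|}\le1$. Since $\alpha+\log2+\frac12\log(1+c)\le L+3c^2$, we obtain (17).

For (18), write $J=A\cup G$ with $A\subset I\cap O$ and $G\subset I\setminus O$. The normalizing constant of the posterior is at least $Z_O=\sum_I\sum_{A\subset I\cap O}W(I,A)$. Hence the posterior mean of the exponential in (18) is at most
$$\sum_I\sum_{A\subset I\cap O}\frac{W(I,A)}{Z_O}\;e^{-|I|}\sum_{G\subset I\setminus O}\ \prod_{i\in G}B(X_i)e^{X_i^2/(4+4c)}.$$
The ratios $W(I,A)/Z_O$ sum to one and depend only on $X_O$. The sum over $G$ is independent of $X_O$. By (19), its mean is at most $(1+\sqrt2)^{|I|}e^{(c+1/2)b}\le e^{|I|}e^{2cb}$. □

## 6. PROOFS OF THE THEOREMS

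We begin with Theorem 7, on which the first two theorems rest.

*Proof of Theorem 7.* The class $\Theta(\mathcal I)$ contains a subspace of dimension $k$, whose minimax risk is $k$. Corollary 1 gives the other lower bound. For the upper bound, apply Lemma 1 with $\ell_I=\log|\mathcal I|$ and use (13). If $x=0$, use the single projection estimator. □

*Proof of the claim in Remark 4.* Fix $x>0$. Put $M=\lceil e^{kx/2}\rceil$ and $v=\kappa_+(x)-1$, so that $v-\log(1+v)=x$. Let $\beta$ have independent $\mathcal N(0,v)$ coordinates on a uniformly chosen block and vanish elsewhere. The density of $\beta+\xi$ with respect to pure noise is the average of the $M$ likelihood ratios of the blocks. Those of the inactive blocks have mean one. By Jensen's inequality, $D(\beta)\le E\log(1+\Lambda/M)$, where $\Lambda$ is the ratio of the active block. The variable $\log\Lambda$ is distributed as $\frac12\big(v\chi_k^2-k\log(1+v)\big)$, with mean $kx/2$ and variance $kv^2/2$. Thus $D(\beta)=O(\sqrt k)$, while $V(\beta)=kv$. Apply Lemma 3, let $k\to\infty$, and then let $s\to1$. □

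*Proof of Theorem 1.* Consider a finite subfamily of $M$ sets of size $k$. On the signals that they support, $r_1(\theta)\le k$. By Theorem 7, any inequality $R_1(\hat\theta,\theta)\le K_1r_1(\theta)+K_2$ therefore implies
$$K_1+K_2/k\ge\max\{1,\kappa_-(2k^{-1}\log M)\}.\tag{20}$$
If $L=\infty$, the right-hand side is unbounded by (4), and no such inequality holds.

Let $L<\infty$. By (4), there is a $k$ for which
$$2L-2\le x:=2k^{-1}\log N_k\le2L.\tag{21}$$
Since $y-\kappa_-(y)$ is increasing, $\kappa_-(x)\ge\kappa_-(2L)-2$. So (20) with $K_2=0$ gives the lower bound for $K(\mathcal I)$. If $L_\infty>0$, then $L_\infty=\limsup_kk^{-1}\log N_k$. Letting $k\to\infty$ in (20) along a suitable subsequence gives the lower bound for $K_\infty(\mathcal I)$. If $L_\infty=0$, that bound is trivial.

For the upper bounds, let $a>L_\infty$ and $Z(a)=\sum_Ie^{-a|I|}$. Apply Lemma 1 with $\ell_I=a|I|+\log Z(a)$ and $s=1/\kappa_+(2a)$. By (13),
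$$R_1(\hat\theta,\theta)\le\inf_{I\in\mathcal I}\big\{\|\theta_{I^c}\|^2+\kappa_+(2a)|I|\big\}+\frac{2\log Z(a)}{1-s}.$$
The infimum is at most $\kappa_+(2a)r_1(\theta)$. The last term is finite, and it is nonpositive when $a>L$. Let $a\downarrow L_\infty$ and $a\downarrow L$, respectively. □

*Proof of Theorem 2.* There is a constant $B_\varepsilon$ such that $\kappa_-(x)\ge x/(1+\varepsilon/2)-B_\varepsilon$ for all $x\ge0$. Fix $k,t\in\mathbb N$ and apply Theorem 7 to finite families of sets of size $k$ with $\rho(I)\le t$. It shows that the number of such sets is at most $\exp\{(1+\varepsilon/2)t/2+B_\varepsilon k\}$. Grouping the sets according to $t-1<\rho(I)\le t$, we get
$$\sum_{|I|=k}e^{-(1+\varepsilon)\rho(I)/2}\le e^{1+B_\varepsilon k}\sum_{t\ge1}e^{-\varepsilon t/4}\le\frac{4e}{\varepsilon}\,e^{B_\varepsilon k}.$$
Multiplying by $e^{-A_\varepsilon k}$ and summing over $k$ proves (i) for large enough $A_\varepsilon$. Part (ii) is Lemma 1 with $\ell_I=\rho(I)/2$ and $s=\varepsilon/(1+\varepsilon)$. □

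*Proof of Theorem 3.* We use the notation of Lemma 4. Since $c\ge1$ and $L\le c^3$, Jensen's inequality applied to (17) and (18) gives
$$\mathbb EU\le(2L+6c^2)r,\qquad\mathbb E|I|\le4cr,\qquad\mathbb E\|X_{J\setminus O}\|^2\le48c^2r.\tag{22}$$
Writing $\theta_0=X-\xi$ and noting that $1+1/c=\gamma^{-1}$, we also have
$$|I|+\|(\theta_0)_{O\setminus J}\|^2\le|I|+\gamma^{-1}\|X_{O\setminus J}\|^2+(1+c)\|\xi_O\|^2\le\gamma^{-2}U+(1+c)\|\xi_O\|^2.\tag{23}$$
Further, $\gamma^{-2}\le1+3/c\le4$, so
$$\gamma^{-2}(2L+6c^2)\le2L+30c^2.\tag{24}$$
Given $X$ and $(I,J)$, the expected loss under $P'$ is
$$\gamma|J|+\|X_J-\theta_0\|^2\le|I|+\|(\theta_0)_{O\setminus J}\|^2+\|\xi_O\|^2+2\|X_{J\setminus O}\|^2+2b.$$
By (22)–(24), its mean is at most $(2L+Cc^2)r$. □

*Proof of Theorem 4.* (i) Let $y>0$. By (17), the identity $Ee^{\|\xi_O\|^2/4}=2^{k/2}$ and Markov's inequality, with probability at least $1-2e^{-y}$ we have
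$$U\le(2L+6c^2)r+2y,\qquad\|\xi_O\|^2\le2k+4y.$$
Since $J\subset I$, relations (23) and (24) give on this event
$$\mathcal R_1(I,\theta_0)\le|I|+\|(\theta_0)_{O\setminus J}\|^2+b\le(2L+35c^2)r+16cy.$$
For $y=(\tau-2L)r/(32c)$, the right-hand side is at most $\tau r$.

(ii) We may assume $2L-\tau\ge4$, since otherwise the claim is trivial for large $C$. Choose $k$ and $x$ as in (21). Then $x\ge2$ and $x-\tau\ge(2L-\tau)/2$. Let $\theta^*$ have the prior of Corollary 1 for the members of size $k$. Put
$$\eta=\sqrt{x^{-1}\log x},\qquad\theta=\theta^*/\sqrt{1+\eta}.$$
In addition to $X=\theta+\xi$, consider $X'=\theta+\eta^{-1/2}\xi'$ with independent noise $\xi'$. The pair $(X,X')$ is equivalent to one observation of $\theta^*$ with unit noise. The Bayes risk for $\theta^*$ lies between $k\kappa_-(x)$ and $kx$. So every estimator of $\theta$ based on the pair has Bayes risk at least $k(\kappa_-(x)-\eta x)$.

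We build such an estimator from the selector. Let $\tilde I=\hat I(X)$ if $|\hat I|\le kx$, and $\tilde I=\emptyset$ otherwise. Keep the $k$ coordinates of $X'_{\tilde I}$ that are largest in absolute value. This is the least squares fit to $X'_{\tilde I}$ by a vector with at most $k$ nonzero coordinates, and $\theta_{\tilde I}$ is such a vector. Hence the squared error on $\tilde I$ is at most
$$\frac4\eta\max_{A\subset\tilde I,\ |A|\le2k}\|\xi'_A\|^2\le\frac4\eta\Big(8k\log x+\sum_{i\in\tilde I}\big(\xi_i'^2-4\log x\big)_+\Big).$$
Each summand has mean at most $4Ee^{\xi_i'^2/4}/x=4\sqrt2/x$, and $\xi'$ is independent of $\tilde I$. So this error has mean at most $Ck\eta^{-1}\log x$.

The squared error outside $\tilde I$ is $\Delta=\|\theta_{\tilde I^c}\|^2$, and $\Delta\le kx$. Comparison with the Bayes risk gives
$$E(kx-\Delta)\le Ck\sqrt{x\log x}.$$
Finally, $r_1(\theta)\le k$. If $\mathcal R_1(\hat I,\theta)\le\tau r_1(\theta)$, then $\tilde I=\hat I$ and $\Delta\le\tau k$. By Markov's inequality, this event has probability at most $C\sqrt{x\log x}/(x-\tau)$ under the prior. □

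*Proof of Theorem 5.* Fix $\delta\le1/2$ with $L(\delta)<\infty$. For a pass band $I$, let $k(I)$ be the least $k$ for which $I$ is counted in $N_\delta(k)$. The weights $\ell_I=(L(\delta)+1)k(I)$ satisfy the Kraft inequality. For $I=I_\delta(w)$ we have
$$k(I)\le2(1+\|w\|^2),\qquad|I|\le4\|w\|^2,\qquad\|\theta_{I^c}\|^2\le\delta^{-2}\sum_i(1-w_i)^2\theta_i^2.$$
So Lemma 1 with $s=1/2$ gives $1+K(\mathcal W)\le C(\delta^{-2}+L(\delta))$.

Conversely, let $K=K(\mathcal W)<\infty$. Choose a universal $C_0\ge6$ such that $\kappa_-(x)\ge x/2$ for $x\ge C_0/2$, and put $\delta^{-2}=C_0(1+K)$. It suffices to show that $L(\delta)\le2\delta^{-2}$.

Suppose not. Then, for some $k$, we can choose $M$ of the pass bands counted in $N_\delta(k)$, where $k\delta^{-2}\le\log M\le2k\delta^{-2}$. They have size at most $4k$. Corollary 1, with $4k$ in place of $k$, gives a prior whose Bayes risk is at least $\log M\ge k\delta^{-2}$. Each $\theta$ in its support lives on one of these bands and satisfies $\|\theta\|^2\le4k\delta^{-2}$. Hence $r_1(\theta)\le\delta^2\|\theta\|^2+k\le5k$. It follows that $K\ge\delta^{-2}/5>K$, a contradiction. □

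*Proof of Theorem 6.* By (8), the subspace indexed by $I$ has dimension $|I|$. The upper bound follows from Lemma 1, as in Theorem 1, for every finite $L$.

For the lower bound, take a finite subfamily of $M$ sets of size $k$ with $x=2k^{-1}\log M\ge2$. Let $\beta$ be given by Lemma 2, and write $\Phi\beta=\sum_j\beta_j\varphi_j$. Sign invariance gives $E\|\Phi\beta\|^2=V(\beta)=:V$.

We first compare two mutual informations; see [1] for general comparisons of this type. Put
$$f(u,v)=\mathrm{MI}\big(\beta;\ \sqrt u\,\Phi\beta+\xi,\ \sqrt v\,\beta+\xi'\big).$$
Let $\beta'$ be a conditionally independent copy of $\beta$ given both observations. The chain rule and (11), applied conditionally on one of the observations, yield
$$\partial_uf=\tfrac14E\|\Phi(\beta-\beta')\|^2,\qquad\partial_vf=\tfrac14E\|\beta-\beta'\|^2.$$
These derivatives are continuous, since $\beta$ takes finitely many values. Put $\delta_1=\max\{\delta,x^{-1/2}\}$ and $T=(1-\delta_1^2)^{-1}$. By (8), $T\partial_uf\ge\partial_vf$. Hence $f(Ty,1-y)$ is nondecreasing in $y\in[0,1]$, and by (16),
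$$2f(T,0)\ge2f(0,1)\ge V-\tfrac94k.$$

Let $m(t)$ now denote the Bayes risk for $\Phi\beta$ given $\sqrt t\,\Phi\beta+\xi$. For $0<s<1$, (11) gives $sV+(T-s)m(s)\ge V-9k/4$. Take $s=(1+\delta_1)^{-1}$. The prior $\theta=\sqrt s\,\Phi\beta$ then has Bayes risk
$$s\,m(s)\ge\frac{1-\delta_1}{1+\delta_1}\Big(V-\frac{9k}{2\delta_1}\Big)\ge\frac{1-\delta_1}{1+\delta_1}\big(V-5k\sqrt x\big).$$
If $\delta_1=x^{-1/2}$, this is at least $V-7k\sqrt x$, because $V\le kx$. The Bayes risk is nonnegative, so for either value of $\delta_1$ it is at least
$$\frac{1-\delta}{1+\delta}\big(V-7k\sqrt x\big)\ge\frac{1-\delta}{1+\delta}\,k\big(x-C\sqrt{x\log x}\big).$$
The oracle risk is at most $k$ on the support of the prior. If $L=\infty$, then $x$ can be made arbitrarily large, and $K_\varphi=\infty$. If $2\le L<\infty$, choose $k$ and $x$ as in (21). □

## REFERENCES

1. G. Aishwarya and D. Li, "The Kneser–Poulsen Phenomena for Entropy", preprint (2024).
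2. A. Babenko and E. Belitser, "Oracle Convergence Rate of Posterior under Projection Prior and Bayesian Model Selection", Math. Methods Statist. **19**, 219–245 (2010).
3. A. Barron, L. Birgé, and P. Massart, "Risk Bounds for Model Selection via Penalization", Probab. Theory Related Fields **113**, 301–413 (1999).
4. A. Barvinok and A. Samorodnitsky, "Random Weighting, Asymptotic Counting, and Inverse Isoperimetry", Israel J. Math. **158**, 159–191 (2007).
5. E. Belitser and N. Nurushev, "General Framework for Projection Structures", arXiv:1904.01003.
6. P. C. Bellec, "Optimal Bounds for Aggregation of Affine Estimators", Ann. Statist. **46**, 30–59 (2018).
7. L. Birgé, "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators", Ann. Inst. H. Poincaré Probab. Statist. **42**, 273–325 (2006).
8. L. Birgé and P. Massart, "Gaussian Model Selection", J. Eur. Math. Soc. **3**, 203–268 (2001).
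9. L. Birgé and P. Massart, "Minimal Penalties for Gaussian Model Selection", Probab. Theory Related Fields **138**, 33–73 (2007).
10. D. L. Donoho and I. M. Johnstone, "Ideal Spatial Adaptation by Wavelet Shrinkage", Biometrika **81**, 425–455 (1994).
11. D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum Entropy and the Nearly Black Object", J. Roy. Statist. Soc. Ser. B **54**, 41–81 (1992).
12. D. P. Foster and E. I. George, "The Risk Inflation Criterion for Multiple Regression", Ann. Statist. **22**, 1947–1975 (1994).
13. C. Gao, A. W. van der Vaart, and H. H. Zhou, "A General Framework for Bayes Structured Linear Models", Ann. Statist. **48**, 2848–2878 (2020).
14. D. Guo, S. Shamai, and S. Verdú, "Mutual Information and Minimum Mean-Square Error in Gaussian Channels", IEEE Trans. Inform. Theory **51**, 1261–1282 (2005).
15. Q. Han, "Oracle Posterior Contraction Rates under Hierarchical Priors", Electron. J. Statist. **15**, 1085–1153 (2021).
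16. J. Huang, T. Zhang, and D. Metaxas, "Learning with Structured Sparsity", J. Mach. Learn. Res. **12**, 3371–3412 (2011).
17. I. M. Johnstone, "On Minimax Estimation of a Sparse Normal Mean Vector", Ann. Statist. **22**, 271–289 (1994).
18. G. Leung and A. R. Barron, "Information Theory and Mixing Least-Squares Regressions", IEEE Trans. Inform. Theory **52**, 3396–3410 (2006).
19. M. Neykov, "On the Minimax Rate of the Gaussian Sequence Model under Bounded Convex Constraints", arXiv:2201.07329.
20. J. Niles-Weed and I. Zadik, "The All-or-Nothing Phenomenon in Sparse Tensor PCA", Adv. Neural Inform. Process. Syst. **33** (2020).
21. J. Peng, "Optimal Rates for Aggregation of Affine Estimators", arXiv:2609.07166.
22. W. Su and E. Candès, "SLOPE is Adaptive to Unknown Sparsity and Asymptotically Minimax", Ann. Statist. **44**, 1038–1068 (2016).
23. S. Verdú, "Mismatched Estimation and Relative Entropy", IEEE Trans. Inform. Theory **56**, 3712–3720 (2010).
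24. Y. Yang and A. Barron, "Information-Theoretic Determination of Minimax Rates of Convergence", Ann. Statist. **27**, 1564–1599 (1999).
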